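\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Divergence and optimal resummation of the strong coupling series
for an Ising chain in a non-negative random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The free energy of the random field Ising chain is given by the growth rate of a random matrix product, which is often computed as a series in $\epsilon=e^{-2\beta J}$. For independent, identically distributed fields that are non-negative and not identically zero, the series exists to all orders. We prove that its radius of convergence vanishes exactly when the field can be arbitrarily small. We also find the asymptotics of the $2n$-th root of the coefficient of $\epsilon^{2n}$, with no regularity assumption on the distribution. The example of Bao, Lu and Lan, in which $e^{-2\beta h}$ is uniform on $(0,1)$, is of the divergent type. For this example we determine, with sharp constants in the exponents, the best accuracy of a truncation and the error of the diagonal Pad\'e approximants. Despite the divergence, the first $n$ coefficients fix the growth rate to within $(3-2\sqrt2)^n$ for all $0<\epsilon\le1$. For the same example, no rule that uses only these coefficients can guarantee a better exponential rate.
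\end{abstract}
\maketitle

\section{INTRODUCTION}
\label{sec:intro}

Many disordered systems in one dimension are solved, in principle, by multiplying random transfer matrices. The free energy or the localization length is then read off from the maximum Lyapunov exponent (MLE) of the product~\cite{cpv}. Closed forms are rare, and one usually turns to simulation, to cycle expansions~\cite{mainieri,pollicott}, or to a series in a small parameter. A series raises two questions: whether it converges, and how accurately its first terms determine the MLE.

The standard test case is the Ising chain with coupling $J$ and random fields $h_i$ at inverse temperature $\beta$. The small parameter is $\epsilon=e^{-2\beta J}$, and the disorder enters through $x_i=e^{-2\beta h_i}$. For fields of both signs with positive mean, Derrida and Hilhorst~\cite{dh} predicted a singular term $\epsilon^{2\alpha}$, where $\E x^\alpha=1$. This was proved for $0<\alpha<1$ and regular distributions in \cite{ggg}. Fields of zero mean are treated in \cite{gg,cggh,dss2}, and exact solutions for certain exponential distributions are given in \cite{nl}. The work closest to ours is that of Havret~\cite{havret}, who justified the regular part of the expansion and showed that it extends to all orders when $x\le1$. If $x$ is bounded by a constant less than one, the series converges by Ruelle's theory~\cite{ruelle}. To our knowledge, its behaviour was not known in the remaining case, where $x\le1$ and the distribution reaches $1$.

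Bao, Lu and Lan~\cite{bll} recently developed a generating function method for such expansions. As their physical application they took $x$ uniform on $(0,1)$, which falls in precisely this case. They computed three terms and found agreement with simulation for $\epsilon<0.3$. In the present paper we determine how far such a calculation can be improved. Write the series as $\sum_{n\ge1}(-1)^{n-1}c_n\epsilon^{2n}$. We obtain the asymptotics of $c_n^{1/2n}$ for every distribution of $x$ on $(0,1]$ other than the point mass at $1$. For the uniform distribution,
\begin{equation}
c_n=(2n)!\left(\frac{2+o(1)}{\pi\ln n}\right)^{2n},
\label{eq:cn-unif}
\end{equation}
so the series of \cite{bll} diverges for every $\epsilon\ne0$. For this distribution we prove three further estimates, each with matching upper and lower bounds.
\begin{itemize}
\item As $\epsilon\to0$, the best truncation has error $\exp[-(\frac\pi2+o(1))\epsilon^{-1}\ln\epsilon^{-1}]$.
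\item At fixed $\epsilon$, the $[n/n]$ Pad\'e approximant in $\epsilon^2$ has error $\exp[-(1+o(1))\ln^2n/(2\epsilon)]$.
\item At fixed $\epsilon$, the smallest error that any function of $c_1,\dots,c_n$ can guarantee, over all distributions on $[0,1]$ with these coefficients, is $(3-2\sqrt2+o(1))^n$.
\end{itemize}

As in Griffiths' argument~\cite{griffiths}, the divergence comes from rare stretches of weak field. We express the $c_n$ as moments of a density of zeros, in the spirit of \cite{thouless} and of the treatment of the anharmonic oscillator in \cite{simon,bw}. The main step is to find the Lifshitz tail of that density. For the Anderson model such tails were studied for general disorder in \cite{ln}, and sharp constants were proved under a scaling hypothesis in \cite{bk}. Our estimate needs no hypothesis of this kind.

Section~\ref{sec:form} sets up the expansion and corrects two coefficients given in \cite{bll}. In section~\ref{sec:large} we derive the large order behaviour, and in section~\ref{sec:resum} the optimal resummation. Both are applied to the uniform distribution in section~\ref{sec:unif}. Section~\ref{sec:dis} lists what remains open.

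\section{Formulation of the expansion}
\label{sec:form}

\subsection{A brief review of the generating function for the Ising chain}

Let $x_1,x_2,\dots$ be independent with a common law $P$ on $[0,1]$. Throughout, $P$ is not the point mass at $1$, and $0<\epsilon\le1$. We put $t=\epsilon^2$ and
\begin{equation}
M(x)=\begin{pmatrix}1&\epsilon\\ \epsilon x&x\end{pmatrix},\qquad
Z_N=[M(x_N)\cdots M(x_1)]_{11}.
\end{equation}
The second row and column of $M(x)$ are at most $1/\epsilon$ times the first row and column. Hence no entry of the product exceeds $Z_N/\epsilon^2$, and the MLE is
\begin{equation}
\lambda(\epsilon)=\lim_{N\to\infty}N^{-1}\,\E\ln Z_N .
\end{equation}
When the mean field $\bar h$ is finite, the free energy per spin is $-J-\bar h-\lambda/\beta$.

The generating functions of \cite{bll} are $f_0(z)=\E\ln(1+\epsilon xz)$ and $f_{N+1}(z)=\E f_N(\psi_x(z))$, where
\begin{equation}
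\psi_x(z)=\frac{\epsilon+xz}{1+\epsilon xz}
\label{eq:psi}
\end{equation}
describes the action of $M(x)$ on the row vector $(1,z)$. Thus $f_N(0)=\E\ln Z_{N+1}-\E\ln Z_N$.

To pass to the limit, write the first column of the product as $Z_N(1,\epsilon\xi_N)^{\mathsf T}$. Then $\xi_0=0$ and
\begin{equation}
Z_{N+1}=Z_N(1+t\xi_N),\qquad \xi_{N+1}=x_{N+1}\frac{1+\xi_N}{1+t\xi_N}.
\label{eq:xi}
\end{equation}
The last map is nondecreasing in $\xi_N$, so $\xi_N$ increases stochastically to a stationary variable $\xi$. For every $t$, this variable is stochastically dominated by $x_1+x_1x_2+\cdots$. That sum has all its moments finite, because $m_k=\E x^k<1$ for $k\ge1$. It follows that
\begin{equation}
\lambda=\lim_{N\to\infty}f_N(0)=\E\ln(1+t\xi).
\label{eq:lam}
\end{equation}

\subsection{Coefficients for a general distribution}

The expansion below is due to Havret~\cite{havret}. We derive it again because we need to invert the relation between coefficients and moments.

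\begin{lemma}
\label{lem:coef}
As $\epsilon\to0$, the MLE has an asymptotic expansion
\begin{equation}
\lambda(\epsilon)\sim\sum_{n\ge1}(-1)^{n-1}c_n\epsilon^{2n}.
\label{eq:series}
\end{equation}
Two laws have the same $c_1,\dots,c_n$ if and only if they have the same $m_1,\dots,m_n$.
\end{lemma}

\begin{proof}
Stationarity gives $\E\xi^k=m_k\E[(1+\xi)^k(1+t\xi)^{-k}]$. Expand $(1+t\xi)^{-k}$ to order $j$. The remainder is at most a constant times $(t\xi)^{j+1}$, and the moments of $\xi$ are bounded uniformly in $t$. Move the term $m_k\E\xi^k$ to the left side. Induction on $j$, and on $k$ for fixed $j$, yields $\E\xi^k\sim\sum_jY_{k,j}(-t)^j$. Here $Y_{0,j}=\delta_{0j}$ and, with $q_k=m_k/(1-m_k)$,
\begin{equation}
Y_{k,j}=q_k\sum_{\substack{0\le i\le k,\ 0\le r\le j\\ (i,r)\ne(k,0)}}\binom ki\binom{k+r-1}{r}Y_{i+r,\,j-r}.
\label{eq:Y}
\end{equation}
Expanding Eq.~(\ref{eq:lam}) gives Eq.~(\ref{eq:series}) with $c_n=\sum_{k=1}^nY_{k,n-k}/k$.

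The recursion never increases the sum of the two indices. Hence $c_n$ is a polynomial in $q_1,\dots,q_n$ with non-negative coefficients. The variable $q_n$ enters linearly, through $Y_{n,0}=q_n(1+\cdots)$, and its coefficient is at least $1/n$. So $q_1,q_2,\dots$ can be recovered one after another from $c_1,c_2,\dots$.
\end{proof}

For the uniform law $q_k=1/k$. Equation~(\ref{eq:Y}) gives $Y_{1,0}=1$, $Y_{2,0}=3/2$, $Y_{3,0}=17/6$, $Y_{1,1}=5/2$, $Y_{2,1}=28/3$ and $Y_{1,2}=97/6$. Therefore
\begin{equation}
\lambda(\epsilon)=\epsilon^2-\frac{13}{4}\epsilon^4+\frac{196}{9}\epsilon^6+O(\epsilon^8).
\label{eq:three}
\end{equation}
The last two fractions replace the values $269/90$ and $392309/25920$ printed in \cite{bll}.

\section{Large order behaviour}
\label{sec:large}

\subsection{A general formula}

In this section $P$ is a law on $(0,1]$, $b$ is the largest point of its support, and $H=-\ln x$.

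Suppose that $b=1$, and put $\Lambda(a)=-\ln\E x^a$ for $a\ge0$. This function is increasing and strictly concave, and $\Lambda(a)/a$ decreases from $\E H\in(0,\infty]$ to $0$. For $0<v<\E H$, let $\alpha(v)$ be the positive root $a$ of
\begin{equation}
\E\,e^{a(v-H)}=1,\qquad\text{that is,}\qquad\Lambda(a)=av.
\label{eq:alpha}
\end{equation}
For $v\ge\E H$ put $\alpha(v)=0$. Thus $\alpha(v)$ is the Derrida--Hilhorst exponent of a chain whose fields have all been lowered by $v/(2\beta)$. Both $\alpha(v)$ and $w(v)=v\alpha(v)=\Lambda(\alpha(v))$ are nonincreasing. Define
\begin{equation}
S(\gamma)=\int_{-\infty}^{\infty}\alpha(2\gamma\cosh u)\,du
=\frac1\gamma\int_0^{\pi/2}w\!\left(\frac{2\gamma}{\sin2\theta}\right)d\theta ,
\label{eq:S}
\end{equation}
where the two forms are related by $u=\ln\tan\theta$. The second form shows that $S$ is finite, and that $\gamma S(\gamma)$ is nonincreasing and is positive for small $\gamma$. Consequently
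\begin{equation}
\liminf_{\gamma\to0}\gamma S(\gamma)>0,\qquad S(\sigma\gamma)\le S(\gamma)/\sigma\quad\text{for }\sigma\ge1.
\label{eq:Sprop}
\end{equation}

\begin{theorem}
\label{th:large}
Let $P$ be a law on $(0,1]$ other than the point mass at $1$.

(a) If $b<1$, the series (\ref{eq:series}) has radius of convergence $(1-b)/(2\sqrt b)$ in $\epsilon$.

(b) If $b=1$, the radius is zero, and $c_n^{1/2n}/R_n\to1$, where
\begin{equation}
R_n=\sup_{y>0}\;y\exp\left[-\frac{S(1/y)}{2n}\right].
\label{eq:Rn}
\end{equation}
\end{theorem}

The proof occupies the next four subsections.

\subsection{Zeros of the partition function}

We count the zeros of $Z_N$ with a Pr\"ufer angle, as is done for random hopping models in \cite{ds,dss1}. Put $\epsilon=i\tan\gamma$ with $0\le\gamma<\pi/2$. On vectors $(X,iY)^{\mathsf T}$ with $X,Y$ real, the matrix $M(x)\cos\gamma$ rotates $(X,Y)$ by $\gamma$ and then multiplies $Y$ by $x$. The polar angle therefore obeys
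\begin{equation}
\theta_0=0,\qquad\theta_{j+1}=g_{x_{j+1}}(\theta_j+\gamma),
\label{eq:theta}
\end{equation}
where $g_x$ is the time-$H$ map of the flow $\dot\theta=-\sin\theta\cos\theta$. The map $g_x$ is increasing, commutes with the shift by $\pi$, and fixes the multiples of $\pi/2$. It moves points down in $[0,\pi/2]$ and up in $[\pi/2,\pi]$. In particular, the trajectory never falls back across a multiple of $\pi/2$.

We have $Z_N=0$ exactly when $\theta_N$ is an odd multiple of $\pi/2$. As $\gamma$ goes from $0$ to $\pi/2$, the angle $\theta_N$ increases strictly and continuously from $0$ to $N\pi/2$. This gives $\lfloor N/2\rfloor$ zeros $\gamma_l\in(0,\pi/2)$. Since $Z_N$ is a polynomial in $t$ of degree at most $N/2$ with constant term $1$,
\begin{equation}
Z_N=\prod_l(1+t\cot^2\gamma_l).
\label{eq:prod}
\end{equation}
Let $\nu_N=N^{-1}\E\sum_l\delta_{\gamma_l}$. Then $N\nu_N[0,\gamma]$ is the expected number of odd multiples of $\pi/2$ in $(0,\theta_N]$.

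Lower bounds on $\nu_N$ come from the following remark. Suppose that an event of probability $p$, depending on $T$ consecutive fields, carries the angle $0$ to $\pi/2$ or beyond. Whatever the next fields are, $\lceil\pi/(2\gamma)\rceil$ further steps reach $\pi$. By monotonicity, such a block raises $\lfloor\theta/\pi\rfloor$ from any starting angle, and no step lowers it. Cutting the chain into blocks gives
\begin{equation}
\liminf_{N\to\infty}\nu_N[0,\gamma]\ge\frac{p}{T+\lceil\pi/(2\gamma)\rceil}.
\label{eq:block}
\end{equation}

\begin{proposition}
\label{prop:tail}
Let $b=1$ and $0<\delta<1$. For all sufficiently small $\gamma$,
\begin{equation}
\sup_N\nu_N[0,\gamma]\le e^{-S((1+\delta)\gamma)},\qquad
\liminf_{N\to\infty}\nu_N[0,\gamma]\ge e^{-S((1-\delta)\gamma)}.
\label{eq:tail}
\end{equation}
\end{proposition}

Since $\delta$ is arbitrary, Eq.~(\ref{eq:Sprop}) shows that it is enough to prove these bounds with $S$ multiplied by $1-\delta$ in the first and by $1+\delta$ in the second.

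Both proofs use the coordinate $u=\ln\tan\theta$. When $\theta_j$ and $\theta_j+\gamma$ lie in $(0,\pi/2)$ modulo $\pi$, Eq.~(\ref{eq:theta}) reads
\begin{equation}
u_{j+1}=u_j+D(u_j)-H_{j+1},\qquad D(u)=2\gamma\cosh u\,[1+O(\gamma)],
\label{eq:walk}
\end{equation}
uniformly for bounded $u$. A zero is produced when this walk climbs against its drift. Measuring the cost of such a climb by an integral of local exponents is familiar from ruin theory~\cite{an}. Here the local exponents tend to infinity as $\gamma\to0$, so we need estimates that are uniform in the exponent.

For a small fixed $\vartheta$, we call $[0,\vartheta]$ and $[\pi/2-\vartheta,\pi/2]$ the end zones. The angles between them correspond to $|u|<U=\ln\cot\vartheta$. In the next two subsections, $O(\cdot)$ refers to $\gamma\to0$ with all other choices fixed.

\subsection{Upper bound on the density of zeros}

Put $\gamma'=(1+\delta)\gamma$, $S'=S(\gamma')$ and $\vartheta=\pi\delta/16$. The end zones make up a fraction $\delta/4$ of $[0,\pi/2]$, and the second integrand in Eq.~(\ref{eq:S}) is smallest there. Hence
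\begin{equation}
\int_{-U}^U\alpha(2\gamma'\cosh u)\,du\ge(1-\delta/4)S'.
\label{eq:mid}
\end{equation}
Cut $(-U,U)$ into $K$ open intervals $I_k$ of equal length $L$, on each of which $\cosh u$ varies by a factor less than $1+\delta/2$. Put $v_k=2\gamma'\inf_{I_k}\cosh u$ and $\bar v=\max_kv_k$. For small $\gamma$ we have $D\le v_k$ on $I_k$. Moreover $L\sum_k\alpha(v_k)$ is at least the integral in Eq.~(\ref{eq:mid}).

Each zero in $[0,\gamma]$ corresponds to a passage of the trajectory through a quadrant $[l\pi,l\pi+\pi/2]$. The trajectory enters this quadrant within $\gamma$ of the lower end. It then rises by at most $\gamma$ per step until it is within $\gamma$ of the upper end. So there is an interval of times $\mathcal J$ during which $|u_j|<U$, entered from below and left from above. For each $k$, it contains an interval $\mathcal J_k$ during which $u_j\in I_k$, again entered from below and left from above. The $\mathcal J_k$ are disjoint because the $I_k$ are. The first point visited in $\mathcal J_k$ is within $O(\gamma)$ of $\inf I_k$. Summing Eq.~(\ref{eq:walk}), we obtain for small $\gamma$
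\begin{align}
\sum_{j\in\mathcal J_k}(v_k-H_{j+1})&\ge(1-\delta/4)L,\qquad k=1,\dots,K,\label{eq:cross}\\
\sum_{j\in\mathcal J}(\bar v-H_{j+1})&\ge0.\label{eq:total}
\end{align}

Now fix deterministic disjoint intervals $\mathcal J_k$. By independence, Markov's inequality and Eq.~(\ref{eq:alpha}), the probability of Eq.~(\ref{eq:cross}) is at most
\begin{equation}
\exp\Big[-(1-\delta/4)L\sum_k\alpha(v_k)\Big]\le e^{-(1-\delta/2)S'}.
\end{equation}
For a deterministic $\mathcal J$ with $\ell$ elements, Eq.~(\ref{eq:total}) has probability at most $e^{\ell(\bar v-\Lambda(1))}\le e^{-\ell\Lambda(1)/2}$.

Put $T=\lceil2S'/\Lambda(1)\rceil$. If $\mathcal J$ starts at a given time and has at most $T$ elements, there are at most $T^{2K}$ choices for the $\mathcal J_k$. The probability that some passage has its interval $\mathcal J$ starting at that time is therefore at most
\begin{equation}
T^{2K}e^{-(1-\delta/2)S'}+\sum_{\ell>T}e^{-\ell\Lambda(1)/2}.
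\end{equation}
Since $S'\to\infty$ while $K$ is fixed, this is below $e^{-(1-\delta)S'}$ for small $\gamma$. Different passages have different starting times, so the first bound of Proposition~\ref{prop:tail} follows.

\subsection{Lower bound on the density of zeros}

Now put $\gamma'=(1-\delta)\gamma$ and $S'=S(\gamma')$. We construct an event to use in Eq.~(\ref{eq:block}). All the maps are increasing. We may therefore cut $[0,\pi/2]$ into pieces and carry the lower end of each piece to its upper end or beyond, using fresh fields for each piece.

\emph{End zones.} Let $\vartheta\le1/32$. Within $1/16$ of a multiple of $\pi/2$, the flow has speed at most $1/16$. For small $\gamma$, a step with $H\le8\gamma$ thus advances every point of an end zone by at least $\gamma/2$. So $\lceil2\vartheta/\gamma\rceil$ such steps cross the zone.

With $w=w(4\gamma)$, Eq.~(\ref{eq:alpha}) gives
\begin{equation}
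e^{-w}=\E\,e^{-\alpha(4\gamma)H}\le P(H\le8\gamma)+e^{-2w}.
\end{equation}
As $w$ is bounded away from zero for small $\gamma$, we get $P(H\le8\gamma)\ge e^{-Cw}$, with $C$ depending only on $P$. Also $\sin2\theta\ge1/2$ on an interval of length $\pi/3$, so Eq.~(\ref{eq:S}) gives $w\le\gamma S(\gamma)\le\gamma S'$. The two end zones are therefore crossed with probability at least $e^{-5C\vartheta S'}$. We fix $\vartheta$ so that $5C\vartheta\le\delta/4$.

\emph{Middle.} Cut $[-U,U]$ into $K$ intervals $I_k$ of equal length $L$, and let $I_k^*$ be the concentric interval of length $3L$. Take $L$ so small that $\cosh u$ varies on each $I_k^*$ by a factor less than $1+\delta/4$. Fix $k$ and put
\begin{equation}
v'=2\gamma'\max_{I_k}\cosh u,\qquad v=(1+\delta/2)v',\qquad a=\alpha(v').
\end{equation}
For small $\gamma$ we have $D\ge v$ on $I_k^*$. By monotonicity of $\alpha$,
\begin{equation}
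aL\le\int_{I_k}\alpha(2\gamma'\cosh u)\,du.
\label{eq:aL}
\end{equation}

By Eq.~(\ref{eq:alpha}), $dQ=e^{a(v'-H)}dP$ defines a probability law. Concavity of $\Lambda$ and the form of the density give
\begin{equation}
\E_QH=\Lambda'(a)\le v',\qquad Q(H>v'+s)\le e^{-as}\quad(s\ge0).
\end{equation}
Since $1/a=v'/w(v')=O(\gamma)$, it follows that $\E_QH^2=O(\gamma^2)$. This estimate holds for every $P$, and it takes the place of a regularity assumption.

Under $Q$, the walk $W_j=\sum_{i\le j}(v-H_i)$ has a drift $\mu\in[\delta v'/2,v]$. Put $\eta=\delta L/16$ and $\ell=\lceil(L+\eta)/\mu\rceil=O(1/\gamma)$. The variance of $W_\ell$ is $O(\gamma)$. By Kolmogorov's inequality, the event
\begin{equation}
\max_{j\le\ell}|W_j-j\mu|\le\eta
\end{equation}
has $Q$-probability at least $1/2$ for small $\gamma$. On this event $-\eta\le W_j\le L+3\eta$ for all $j\le\ell$, and $W_\ell\ge L$. The points $\inf I_k+W_j$ thus stay in $I_k^*$, where $D\ge v$. By induction and monotonicity, a trajectory started at or above $\inf I_k$ stays at or above these points. So it crosses $I_k$ in $\ell$ steps.

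On the same event, the likelihood ratio of $P$ to $Q$ for the $\ell$ fields is
\begin{equation}
\exp\Big[-a\sum_{i\le\ell}(v'-H_i)\Big]\ge e^{-aW_\ell}\ge e^{-(1+\delta/4)aL}.
\end{equation}
We multiply the probabilities of all the pieces and use Eq.~(\ref{eq:aL}). The result is an event with $T=O(1/\gamma)$ and $p\ge2^{-K}e^{-(1+\delta/2)S'}$. By Eq.~(\ref{eq:Sprop}), the right side of Eq.~(\ref{eq:block}) exceeds $e^{-(1+\delta)S'}$ for small $\gamma$. This completes the proof of Proposition~\ref{prop:tail}.

\subsection{Growth of the coefficients}

We first locate the zeros when $b<1$. Define $\gamma_b$ by $\tan\gamma_b=(1-b)/(2\sqrt b)$. The fixed points of $\theta\mapsto g_b(\theta+\gamma)$ in $(0,\pi/2-\gamma)$ correspond to the positive roots $s=\tan\theta$ of
\begin{equation}
(s^2+b)\tan\gamma=(1-b)s.
\end{equation}
A root exists exactly when $\gamma\le\gamma_b$. In that case the trajectory stays below the fixed point, since $g_x\le g_b$ on $[0,\pi/2]$. Hence $\nu_N[0,\gamma_b]=0$. If $\gamma>\gamma_b$, there is still no fixed point when $b$ is replaced by a slightly smaller $b'$. A bounded number of steps with $x\ge b'$ then carries $0$ to $\pi/2$, and Eq.~(\ref{eq:block}) gives $\liminf\nu_N[0,\gamma]>0$.

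For any $b$, let $\nu$ be a weak limit of a subsequence of $\nu_N$ on $[0,\pi/2]$, and put $G(y)=\nu\{\gamma:\cot\gamma>y\}$. By the preceding paragraph or by Proposition~\ref{prop:tail}, every power of $\cot\gamma$ is uniformly integrable with respect to the $\nu_N$. Taking logarithms in Eq.~(\ref{eq:prod}) and passing to the limit, we obtain
\begin{equation}
\lambda(\epsilon)=\int\ln(1+\epsilon^2\cot^2\gamma)\,d\nu=\int_0^\infty\frac{2\epsilon^2y}{1+\epsilon^2y^2}\,G(y)\,dy.
\label{eq:stielt}
\end{equation}
A finite geometric expansion of the kernel gives, for $n\ge1$,
\begin{gather}
c_n=\int_0^\infty2y^{2n-1}G(y)\,dy,\label{eq:cnG}\\
\Big|\lambda-\sum_{k<n}(-1)^{k-1}c_k\epsilon^{2k}\Big|=\int_0^\infty\frac{2(\epsilon y)^{2n}}{1+\epsilon^2y^2}\,G(y)\,\frac{dy}{y}.\label{eq:rem}
\end{gather}

If $b<1$, then $G$ is positive below $\cot\gamma_b$ and vanishes above it. So $c_n^{1/2n}\to\cot\gamma_b$, which is Theorem~\ref{th:large}(a).

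If $b=1$, Proposition~\ref{prop:tail} shows that for each $\delta\in(0,1)$ there is $y_0$ such that
\begin{equation}
e^{-S((1-\delta)/y)}\le G(y)\le e^{-S((1+\delta)/y)}\qquad(y\ge y_0).
\label{eq:G}
\end{equation}
Each $R_n$ is finite by Eq.~(\ref{eq:Sprop}), and $R_n\to\infty$ because $S$ is finite. Let $y_n$ attain the supremum in Eq.~(\ref{eq:Rn}) up to a factor $1-\delta$. Then $y_n\to\infty$. Since $G$ is nonincreasing, $nc_n\ge y^{2n}G(y)$ for every $y$. The choice $y=(1-\delta)y_n$ gives, for large $n$,
\begin{equation}
nc_n\ge[(1-\delta)^2R_n]^{2n}.
\end{equation}
In the other direction put $\sigma=(1+\delta)^2$. Equations~(\ref{eq:Sprop}) and (\ref{eq:G}) give $G(y)\le e^{-(1+\delta)S(\sigma/y)}$ for $y\ge y_0$. By definition, $y^{2n}e^{-S(\sigma/y)}\le(\sigma R_n)^{2n}$. Therefore
\begin{equation}
c_n\le y_0^{2n}+2(\sigma R_n)^{2n}\int_{y_0}^\infty e^{-\delta S(\sigma/y)}\,\frac{dy}{y},
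\end{equation}
and the integral is finite by Eq.~(\ref{eq:Sprop}). Taking $2n$-th roots and letting $\delta\to0$ proves Theorem~\ref{th:large}(b). \hfill$\square$

\subsection{Two examples}

Suppose first that the field is diluted, so that it vanishes with probability $p\in(0,1)$. Then $w(v)\to\ln(1/p)$ as $v\to0$, and $\gamma S(\gamma)\to\frac\pi2\ln(1/p)$. Theorem~\ref{th:large} gives
\begin{equation}
c_n=(2n)!\left(\frac{2+o(1)}{\pi\ln(1/p)}\right)^{2n},
\end{equation}
whatever the distribution of the non-zero fields.

Next let $H$ be one-sided stable, with $\Lambda(a)=a^{1-1/s}$ and $s>1$. Then $\alpha(v)=v^{-s}$ and $S(\gamma)=C_s\gamma^{-s}$, where $C_s=\Gamma(s/2)^2/[2\Gamma(s)]$. In this case
\begin{equation}
c_n^{1/2n}=(1+o(1))\left(\frac{2n}{esC_s}\right)^{1/s}.
\end{equation}
So, up to geometric factors, every power of $(2n)!$ with exponent in $(0,1]$ occurs.

\section{Resummation based on moments}
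\label{sec:resum}

We now ask how much information the first $n$ coefficients contain. Let $\mathcal P_n$ be the set of laws on $[0,1]$ that have the same $c_1,\dots,c_n$ as $P$, and put
\begin{equation}
\Delta_n(\epsilon)=\sup_{P'\in\mathcal P_n}\lambda_{P'}(\epsilon)-\inf_{P'\in\mathcal P_n}\lambda_{P'}(\epsilon).
\end{equation}
Any rule that estimates the MLE from $\epsilon$ and $c_1,\dots,c_n$ gives the same answer for all laws in $\mathcal P_n$. Its worst error on $\mathcal P_n$ is therefore at least $\Delta_n/2$, and the midpoint of the range attains this value.

We use the Markov--Krein theorem in the following form~\cite{ks}. Let $P$ have infinite support in $[0,1]$. Among the laws $P'$ on $[0,1]$ with the same first $n$ moments as $P$, there are two, $P_n^-$ and $P_n^+$, such that
\begin{equation}
\int\phi\,dP_n^-\le\int\phi\,dP'\le\int\phi\,dP_n^+
\label{eq:MK}
\end{equation}
for every such $P'$ and every $\phi\in C^{n+1}[0,1]$ with $\phi^{(n+1)}\ge0$. These two laws depend only on $m_1,\dots,m_n$ and have at most $(n+3)/2$ atoms. For odd $n$ they are the Gauss and Lobatto quadrature rules of $P$. For even $n$ they are the Radau rules with a node at $0$ and at $1$, respectively.

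\begin{theorem}
\label{th:resum}
Let $\rho_*=3-2\sqrt2$, $n\ge1$ and $0<\epsilon\le1$. Let $P$ be a law on $[0,1]$ other than the point mass at $1$.

(a) We have $\Delta_n(\epsilon)\le\rho_*^{\,n}/(n+1)$.

(b) If $P$ has infinite support, the two extreme values of the MLE on $\mathcal P_n$ are attained at $P_n^-$ and $P_n^+$.

(c) If $P\ge\kappa\,dx$ on $[0,1]$ for some $\kappa>0$, then $\Delta_n(\epsilon)^{1/n}\to\rho_*$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coef}, $\mathcal P_n$ consists of the laws with the same first $n$ moments as $P$.

We isolate the dependence on one field. Write $M(x_j)=\mathrm{Diag}(1,x_j)M(1)$ and split the product at this diagonal matrix. This gives $Z_N=A_j(1+r_jx_j)$, where $A_j>0$ and $r_j$ do not depend on $x_j$, and
\begin{equation}
r_j=(\psi_{x_{j+1}}\circ\cdots\circ\psi_{x_N})(0)\cdot(\psi_{x_{j-1}}\circ\cdots\circ\psi_{x_1})(\epsilon).
\label{eq:rj}
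\end{equation}
Each $\psi_x$ maps $[0,1]$ into itself, so $0\le r_j\le1$. Given $P',P''\in\mathcal P_n$, we change the law one site at a time, as in Lindeberg's method:
\begin{equation}
\E_{P'}\ln Z_N-\E_{P''}\ln Z_N=\sum_{j=1}^N\E\,\Phi(r_j),\qquad
\Phi(r)=\int\ln(1+rx)\,d(P'-P'').
\label{eq:swap}
\end{equation}
In the $j$-th term, the sites before $j$ have law $P'$ and those after $j$ have law $P''$.

The function $\phi(x)=(-1)^n\ln(1+rx)$ satisfies $\phi^{(n+1)}\ge0$. Equations~(\ref{eq:MK}) and (\ref{eq:swap}) then give
\begin{equation}
(-1)^n\lambda_{P_n^-}\le(-1)^n\lambda_{P'}\le(-1)^n\lambda_{P_n^+},
\label{eq:order}
\end{equation}
which is (b).

Next put $x=(1+\cos\varphi)/2$ with $0\le\varphi\le\pi$, and let $\rho(r)=(\sqrt{1+r}-1)/(\sqrt{1+r}+1)$. This function increases to $\rho(1)=\rho_*$. Since $1+rx$ is a constant multiple of $|1+\rho(r)e^{i\varphi}|^2$,
\begin{equation}
\ln(1+rx)=\text{const}+2\sum_{k\ge1}(-1)^{k-1}\frac{\rho(r)^k}{k}\cos k\varphi .
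\label{eq:cheb}
\end{equation}
The terms with $k\le n$ are polynomials in $x$ of degree at most $n$, so they do not contribute to $\Phi$. Hence
\begin{equation}
|\Phi(r)|\le\frac{4\rho_*^{\,n+1}}{(n+1)(1-\rho_*)}\le\frac{\rho_*^{\,n}}{n+1},
\end{equation}
and (a) follows from Eq.~(\ref{eq:swap}).

For (c), take $P''=P$ and
\begin{equation}
P'=P+\frac\kappa2\sin[(n+2)\varphi]\,dx.
\label{eq:pert}
\end{equation}
In the variable $\varphi$, the added term is $\frac\kappa8[\cos(n+1)\varphi-\cos(n+3)\varphi]\,d\varphi$. It annihilates polynomials in $x$ of degree at most $n$. So $P'\in\mathcal P_n$, and both laws dominate $\frac\kappa2dx$. By Eq.~(\ref{eq:cheb}), for all $r\in[0,1]$,
\begin{equation}
(-1)^n\Phi(r)=\frac{\pi\kappa}{8}\left[\frac{\rho(r)^{n+1}}{n+1}-\frac{\rho(r)^{n+3}}{n+3}\right]\ge\frac{\kappa\,\rho(r)^{n+1}}{3(n+1)}.
\end{equation}
In particular, the terms of Eq.~(\ref{eq:swap}) cannot cancel.

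The function $\psi_x(z)$ is continuous and nondecreasing in both variables, and the iterates of $0$ under $\psi_1$ tend to $1$. Given $\delta\in(0,1)$, there are therefore $\ell$ and $\eta\in(0,1)$ such that $r_j\ge1-\delta$ whenever $x_i\ge1-\eta$ at the $\ell$ sites on each side of $j$. For $\ell<j\le N-\ell$, this has probability at least $(\kappa\eta/2)^{2\ell}$, independently of $n$. We conclude that
\begin{equation}
\Delta_n(\epsilon)\ge\left(\frac{\kappa\eta}{2}\right)^{2\ell}\frac{\kappa\,[\rho(1-\delta)]^{n+1}}{3(n+1)}.
\end{equation}
Taking $n$-th roots, letting $\delta\to0$ and using (a) proves (c).
\end{proof}

The optimal procedure is thus explicit. One recovers the moments from Eq.~(\ref{eq:Y}), forms the two quadrature rules, and evaluates the MLE of the two chains with these discrete fields.

\section{Application to the uniform distribution}
\label{sec:unif}

We return to the example of \cite{bll}. Let $[n/n]$ denote the diagonal Pad\'e approximant of the series (\ref{eq:series}) in the variable $t$. It uses $c_1,\dots,c_{2n}$.

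\begin{theorem}
\label{th:unif}
Let $x$ be uniform on $(0,1)$. Then Eq.~(\ref{eq:cn-unif}) holds. As $\epsilon\to0$,
\begin{equation}
\inf_{n\ge1}\Big|\lambda-\sum_{k<n}(-1)^{k-1}c_k\epsilon^{2k}\Big|=\exp\left[-\frac{\pi+o(1)}{2\epsilon}\ln\frac1\epsilon\right].
\label{eq:trunc}
\end{equation}
For fixed $0<\epsilon\le1$ and $n\to\infty$,
\begin{equation}
\lambda-[n/n]=\exp\left[-\frac{1+o(1)}{2\epsilon}\ln^2n\right].
\label{eq:pade}
\end{equation}
\end{theorem}

\subsection{Coefficients and truncation}

Here $\Lambda(a)=\ln(1+a)$. So $w=\ln(1+w/v)$, and $w(v)/\ln(1/v)\to1$ as $v\to0$. The second integrand in Eq.~(\ref{eq:S}) is at most $w(2\gamma)$. Dominated convergence and Eq.~(\ref{eq:G}) give, as $y\to\infty$,
\begin{equation}
S(1/y)=\Big(\frac\pi2+o(1)\Big)y\ln y,\qquad-\ln G(y)=\Big(\frac\pi2+o(1)\Big)y\ln y.
\label{eq:Gunif}
\end{equation}
In Eq.~(\ref{eq:Rn}) put $y=4n\zeta/(\pi\ln n)$. Then $S(1/y)/(2n)\to\zeta$ for fixed $\zeta$, and this ratio is at least $(1-o(1))\zeta$ uniformly for $\zeta\ge1/e$. The maximum of $\zeta e^{-\zeta}$ is $1/e$, and values $\zeta<1/e$ cannot give more. Hence $R_n=(1+o(1))\,4n/(\pi e\ln n)$. Theorem~\ref{th:large} and Stirling's formula yield Eq.~(\ref{eq:cn-unif}).

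In Eq.~(\ref{eq:rem}), keep only the range $1\le\epsilon y\le1+\delta$. This shows that the truncation error is at least $\ln(1+\delta)\,G((1+\delta)/\epsilon)$ for every $n$. With Eq.~(\ref{eq:Gunif}), we obtain the lower bound in Eq.~(\ref{eq:trunc}).

Equation~(\ref{eq:rem}) also bounds the error by $c_n\epsilon^{2n}$. Choose $n=\lceil\frac{\pi}{4\epsilon}\ln\frac1\epsilon\rceil$. Then $\epsilon c_n^{1/2n}\to1/e$, so the error is at most $e^{-2n(1+o(1))}$. This proves Eq.~(\ref{eq:trunc}).

\subsection{Pad\'e approximants}

By Eq.~(\ref{eq:stielt}), $\lambda/t=\int_0^\infty(1+ts)^{-1}G(\sqrt s)\,ds$ is a Stieltjes function. Let $\Pi_n$ be the orthogonal polynomial of degree $n$ for the weight $G(\sqrt s)$, normalized by $\Pi_n(-1/t)=1$. The classical error formula~\cite{bgm} reads
\begin{equation}
\lambda-[n/n]=t\int_0^\infty\frac{\Pi_n(s)^2\,G(\sqrt s)}{1+ts}\,ds.
\end{equation}
Any other real polynomial of degree at most $n$ with the same normalization differs from $\Pi_n$ by $(1+ts)$ times a polynomial of degree less than $n$. By orthogonality it gives a larger integral. With $s=y^2$ and $\tau=1/\epsilon$, we get
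\begin{equation}
\lambda-[n/n]=\min_p\int_{-\infty}^\infty\frac{p(y)^2\,|y|\,G(|y|)}{y^2+\tau^2}\,dy,
\label{eq:min}
\end{equation}
where $p$ runs over the even real polynomials of degree at most $2n$ with $p(i\tau)=1$. We estimate this minimum with the usual tools of weighted approximation~\cite{st}.

\emph{Lower bound.} The harmonic measure of $[-n,n]$ seen from $i\tau$ has density
\begin{equation}
\omega(y)=\frac{\tau\sqrt{n^2+\tau^2}}{\pi(y^2+\tau^2)\sqrt{n^2-y^2}}.
\end{equation}
The Green function of the complement of $[-n,n]$, with pole at infinity, equals $\arsinh(\tau/n)$ at $i\tau$. Subtracting $2n$ times the Green function from $\ln|p|$ gives a subharmonic function that is bounded above. Therefore $\int\omega\ln|p|\,dy\ge-2n\arsinh(\tau/n)\ge-2\tau$.

On $[-n,n]$, the integrand of Eq.~(\ref{eq:min}) equals $p^2G\chi\omega$, where
\begin{equation}
\chi(y)=\frac{\pi|y|}{\tau}\sqrt{\frac{n^2-y^2}{n^2+\tau^2}}.
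\end{equation}
Jensen's inequality gives
\begin{equation}
\ln(\lambda-[n/n])\ge-4\tau+\int\omega\ln\chi\,dy+\int\omega\ln G(|y|)\,dy.
\label{eq:jensen}
\end{equation}
Fix a small $\delta$. For $|y|\le\delta n$ and large $n$, we have $\omega\le(1+\delta)\tau/[\pi(y^2+\tau^2)]$. For $\delta n<|y|<n$, we have $\omega=O(n^{-1}(n^2-y^2)^{-1/2})$, so this range has mass $O(1/n)$. These bounds show that $\int\omega\ln\chi\,dy$ is bounded below uniformly in $n$. Since $G$ is positive and monotone, they also give, with Eq.~(\ref{eq:Gunif}),
\begin{equation}
-\int\omega\ln G(|y|)\,dy\le(1+\delta+o(1))\,\tau\int_1^n\frac{\ln y}{y}\,dy+O(\ln n).
\end{equation}
The last integral is $\frac12\ln^2n$. Letting $\delta\to0$ proves the lower bound in Eq.~(\ref{eq:pade}).

\emph{Upper bound.} Fix $\delta\in(0,1)$ and put $a_j=e^{j\delta}$. Let $d_j$ be the largest even integer not exceeding $\frac12(1-\delta)(a_j-a_{j-1})\ln a_j$. With $T_d$ the Chebyshev polynomial of degree $d$, set
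\begin{equation}
p(y)=\prod_{j=1}^KT_{d_j}(y/a_j),
\end{equation}
where $K$ is the largest integer with $a_K\ln a_K\le4n$. Then $p$ is even, its degree is at most $2n$, and $K\delta/\ln n\to1$.

For $|y|\le1$ we have $|p(y)|\le1$. For $|y|\ge1$,
\begin{align}
\ln|p(y)|&\le\sum_{a_j\le|y|}d_j\arcosh\frac{|y|}{a_j}\nonumber\\
&\le\frac{1-\delta}{2}\ln|y|\int_0^{|y|}\arcosh\frac{|y|}{a}\,da=(1-\delta)\frac\pi4|y|\ln|y|.
\end{align}
By Eq.~(\ref{eq:Gunif}), the integral in Eq.~(\ref{eq:min}) for this $p$ is bounded uniformly in $n$.

For even $d$ we have $|T_d(i\tau/a)|=\cosh[d\arsinh(\tau/a)]$. Hence
\begin{align}
\ln|p(i\tau)|&\ge\sum_{j=1}^Kd_j\arsinh\frac{\tau}{a_j}-K\ln2\nonumber\\
&=(1+o(1))(1-\delta)\frac{1-e^{-\delta}}{\delta}\,\frac\tau4\ln^2n.
\end{align}
Insert $p/p(i\tau)$ in Eq.~(\ref{eq:min}) and let $\delta\to0$. This gives the upper bound in Eq.~(\ref{eq:pade}) and completes the proof of Theorem~\ref{th:unif}. \hfill$\square$

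\subsection{The best use of three coefficients}

Theorem~\ref{th:resum}(c) applies with $\kappa=1$, so the optimal error is $(3-2\sqrt2+o(1))^n$. The gain is already visible at the order $n=3$ reached in \cite{bll}. The law $P_3^-$ gives equal weight to the two points $\frac12\pm\frac{1}{2\sqrt3}$. The law $P_3^+$ gives weights $\frac16,\frac23,\frac16$ to $0,\frac12,1$. By Eq.~(\ref{eq:order}) and Theorem~\ref{th:resum}(a),
\begin{equation}
\lambda_{P_3^+}\le\lambda\le\lambda_{P_3^-}\le\lambda_{P_3^+}+0.0013\qquad\text{for all }0<\epsilon\le1.
\end{equation}
This can be checked at $\epsilon=1$, where $\lambda=\E\ln(1+x)$ for every law. The two bounds are $0.3858\ldots$ and $0.3865\ldots$, and the exact value is $2\ln2-1=0.3862\ldots$. The three terms of Eq.~(\ref{eq:three}), which contain the same information, add up to about $19.5$.

\section{Discussion}
\label{sec:dis}

We have determined the large order behaviour of the strong coupling series for all non-negative field distributions that are not identically zero. When the field can be arbitrarily small, the series diverges, at a rate set by the Derrida--Hilhorst exponents of the shifted fields. For the example of \cite{bll}, adding terms cannot lower the error below Eq.~(\ref{eq:trunc}), and the diagonal Pad\'e approximants converge more slowly than any stretched exponential in $n$. Reconstructing the field distribution gives geometric convergence, with a ratio that does not depend on the coupling.

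The results have several limits. Theorem~\ref{th:large} gives $c_n$ only up to a factor $e^{o(n)}$, and we have not found the prefactor. The sharp rates for truncation and for Pad\'e approximants are proved here only for the uniform law. The optimality in Theorem~\ref{th:resum} concerns rules that see only the coefficients, so it does not restrict a method that uses the full distribution.

Our proofs also rely on two features of the Ising chain: the zeros in $t$ are real, and they are counted by a single angle. For the larger matrices considered in \cite{bll,havret}, neither feature is available in general. It would be interesting to know what replaces Eq.~(\ref{eq:S}) there, when the unperturbed matrices are random and their spectral gap can be arbitrarily small.

\end{document}
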